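# Asymptotic Expansions for Functionals of Fractional $d=1/2$ Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duffy and Kasparis (2021, Ann. Statist.) found the first-order limits of additive and kernel functionals of fractional processes with $d=1/2$. We show that each limit is the leading term of an expansion of arbitrary order, whose coefficients converge to integrated Wick polynomials of a log-correlated Gaussian field. This gives exact convergence rates, and both Gaussian and non-Gaussian fluctuation limits. Under exponential moments, we also expand kernel functionals uniformly over levels reaching any fixed fraction of the sample extremes. At such levels the Gaussian density of the first-order theory must be multiplied by the mass of a Gaussian multiplicative chaos. We identify the exact level, depending on the bandwidth, at which this approximation ceases to hold.

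## 1. Introduction

Estimators in regressions with a persistent covariate are built from sample averages of nonlinear transformations of that covariate. For fractionally integrated, or $I(d)$, processes, these averages are understood in detail on both sides of $d=1/2$. Below that value, higher-order theory is available for empirical processes and kernel estimators (Ho and Hsing, 1996; Wu and Mielniczuk, 2002). Above it, kernel functionals converge to local times (Jeganathan, 2004), and second-order limits are known for fractional Brownian motion (Jaramillo, Nourdin, Nualart and Peccati, 2021).

At $d=1/2$, Duffy and Kasparis (2021; henceforth DK) proved in their Theorems 3.2 and 3.4 that, with $\beta_n^2=\mathrm{Var}(x_n)$ and $x$ fixed,
$$
\frac1n\sum_{t=1}^n f(x_t/\beta_n)\overset d\to\int f\varrho,\qquad
\frac{\beta_n}{nh_n}\sum_{t=1}^nK\Big(\frac{x_t-x}{h_n}\Big)\overset d\to\varrho(0)\int K, \tag{1}
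$$
where $\varrho$ is a Gaussian density, possibly with a random centre. Their results also cover mildly integrated autoregressions. Kasparis (2026) develops first-order theory of this kind under heavy tails, and Bellerino and Rohde (2026) obtain fluctuation limits for Gaussian autoregressive arrays. For $I(1/2)$ processes, we know of no general result on the size or distribution of the errors in (1), or on kernel functionals far from the centre of the data.

We address both questions. Theorems 3.1 and 3.2 expand the two functionals to every order, for processes of types I and II with general slowly varying factors. The first correction needs only a finite variance, and all the others need only $2+\kappa$ moments for some $\kappa>0$. For type II ARFIMA processes, the errors in (1) are generically of exact order $(\log n)^{-1/2}$ and $(\log n)^{-1}$ respectively, and the second has a non-Gaussian limit.

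Theorem 3.3 concerns the whole range of the data. After normalisation, the sample extends to $\pm\sqrt2\log n$, although $\beta_n$ is only of order $(\log n)^{1/2}$. For $h_n=n^{-\alpha}$, we expand the kernel functional with a relative error that is uniform over $|x|\le\bar\theta\log n$, for any $\bar\theta<\sqrt{2(1-\alpha)}$. This threshold cannot be raised.

Several ideas are borrowed. Our multilinear forms are modelled on those of Ho and Hsing (1996). Inverting a normalised empirical Laplace transform is the method of Biggins (1992), carried to all orders for random trees by Kabluchko, Marynych and Sulzbach (2017). Multiplicative chaos is due to Kahane (1985), and size-biasing is a standard way to bound its moments. The chaos of fractional fields with vanishing Hurst index is studied by Hager and Neuman (2022) and Forde, Fukasawa, Gerhold and Smith (2022). Non-Gaussian versions are studied by Junnila (2016) and Kim and Kriechbaum (2024), and the link with high level sets by Biskup and Louidor (2019) and Junnila, Lambert and Webb (2022). Our contribution is the expansions for linear processes, which are in general neither Gaussian nor branching.

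We treat only the fractional processes of DK, and in the type II case we add one mild condition on the short-memory filter. Section 2 gives the assumptions and limiting objects, and Section 3 the results. Proofs are in the appendices.

**Notation.** $\varphi_v$ is the $N[0,v]$ density, and $\|\cdot\|_p$ is the $L^p(\mathbf P)$ norm. The positive constants $C$ and $c$ may change at each appearance, and never depend on $n$. Bounds are asserted for all sufficiently large $n$.

## 2. $I(1/2)$ processes and their limiting field

### 2.1. $I(1/2)$ processes

Let
$$x_t=\sum_{j=0}^{t-1}\phi_jv_{t-j},\qquad v_t=\sum_{i\ge0}c_i\xi_{t-i}.$$

**Assumption INN.** The $\xi_t$ are i.i.d. and absolutely continuous, with mean zero, unit variance and $\mathbf E|\xi_1|^\mu<\infty$ for some $\mu\ge2$. Their characteristic function satisfies $\int|\psi|^\vartheta<\infty$ for some $\vartheta\in\mathbb N$.

**Assumption FR.** For a positive slowly varying $\ell$ with $\sum_j\ell^2(j)/j=\infty$, one of the following holds.

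- **FR1** (type I): $\phi_j=1$, $c_j\sim\ell(j)j^{-3/2}$ and $\sum c_j=0$.
- **FR2** (type II): $\phi_j\sim\ell(j)j^{-1/2}$, $\phi_0\ne0$, $\sum|c_j|<\infty$, $\sum c_j\ne0$ and $jc_j\to0$.

With $\mu=2$, these are DK's assumptions, apart from the requirement $jc_j\to0$. That requirement holds in every ARFIMA model, and whenever $|c_j|$ is eventually monotone.

Put $s_k=2\ell(k)$ under FR1 and $s_k=|\sum c_j|\ell(k)$ under FR2, with $s_0=s_1$. Let $a_k=\sum_{j\le k}\phi_jc_{k-j}$. Changing the signs of all the $c_j$ and $\xi_t$ leaves $x_t$ unchanged. After doing so if necessary, $a_k\sim s_kk^{-1/2}$ (Lemma COEF below).

Define
$$
X_n=\begin{cases}-\sum_{k=0}^{n-1}a_k\xi_{-k}&\text{under FR1},\\0&\text{under FR2},\end{cases}
\qquad y_t=x_t-X_n=:\sum_{k\ge0}a_{t,k}\xi_{t-k},
$$
and $\sigma_t^2=\mathrm{Var}(y_t)$, for $1\le t\le n$. We suppress the dependence of these quantities on $n$. The expansions are in powers of
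$$\varepsilon_n=s_n/\beta_n\to0.$$
When $\ell$ is constant, $\varepsilon_n$ is of order $(\log n)^{-1/2}$.

Let $p_n$ be the density of $y_n+\zeta/n$, where $\zeta\sim N[0,1]$ is independent of the innovations. The perturbation serves only to make $p_n$ smooth. Set
$$\varrho_n(u)=\beta_np_n(\beta_nu-X_n).$$
Finally, define $P_k(t)$ and $W_{k,n}$ through the formal power series
$$
\sum_{k\ge0}P_k(t)\frac{z^k}{k!}=e^{z^2(\sigma_t^2-\sigma_n^2)/2}\prod_{j\ge0}(1+za_{t,j}\xi_{t-j}),\qquad
W_{k,n}=\frac1{ns_n^k}\sum_{t=1}^nP_k(t). \tag{2}
$$
Each coefficient converges in $L^2$. In particular $W_{0,n}=1$, and $s_nW_{1,n}$ is the sample mean of $y_t$.

### 2.2. The limiting field

Let $B$ be a two-sided Brownian motion. For $r\in(0,1]$ and $u<r$, put
$$
g(r,u)=\begin{cases}(r-u)^{-1/2}-|u|^{-1/2}\mathbf 1\{u<-1\}&\text{under FR1},\\(r-u)^{-1/2}\mathbf 1\{u>0\}&\text{under FR2}.\end{cases}
$$
For $\delta\in(0,1]$, let $G_\delta(r)=\int_{-\infty}^{r-\delta}g(r,u)\,dB(u)$, and let $\omega_\delta(r)$ be its variance. The difference $w(r)=\omega_\delta(r)-\omega_\delta(1)$ is the same for all $\delta\le r$. It is bounded under FR1 and equals $\log r$ under FR2. Define
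$$
M_\delta(z)=\int_0^1\exp\Big\{zG_\delta(r)-\frac{z^2}2[\omega_\delta(r)-w(r)]\Big\}dr,\qquad|\mathrm{Im}\,z|<1.
$$
The next result is of a familiar type, and will be obtained in the course of our proofs.

**Proposition 2.1.** *As $\delta\to0$, $M_\delta$ converges in probability to a random analytic function $M$, locally uniformly on a complex neighbourhood of $(-\sqrt2,\sqrt2)$. Almost surely, $M>0$ throughout that interval.*

Thus $M(\theta)$ is a weighted total mass of Gaussian multiplicative chaos. Write $W_k=M^{(k)}(0)$. Then $W_0=1$, and $W_1$ is a nondegenerate centred Gaussian variable. Under FR2, $W_1=2\int_0^1(1-u)^{1/2}dB(u)\sim N[0,2]$.

Under FR1, let $X^-\sim N[0,1/2]$ be independent of $B$, and let $\varrho=\varphi_{1/2}(\cdot-X^-)$. Under FR2, let $X^-=0$ and $\varrho=\varphi_1$.

## 3. Limit theory for functionals of $I(1/2)$ processes

### 3.1. Additive functionals of standardised processes

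**Theorem 3.1.** *Suppose INN and FR hold. Let $J\ge0$ be any integer if $\mu>2$, and let $J\in\{0,1\}$ if $\mu=2$.*

*(i) For every $k$, $(X_n/\beta_n,W_{1,n},\dots,W_{k,n})\overset d\to(X^-,W_1,\dots,W_k)$.*

*(ii) Let $f:\mathbb R\to\mathbb R$ be Borel. Suppose that $|f|^p$ is locally integrable for some $p>1$, and that $f(u)=O(|u|^\nu)$ as $|u|\to\infty$ for some $\nu\in[0,\mu)$. Then*
$$
\frac1n\sum_{t=1}^nf(x_t/\beta_n)=\sum_{k=0}^J\frac{(-\varepsilon_n)^k}{k!}W_{k,n}\int f\varrho_n^{(k)}+o_p(\varepsilon_n^J), \tag{3}
$$
*and $\int f\varrho_n^{(k)}\overset d\to\int f\varrho^{(k)}$, jointly in $k$ and with (i).*

**Remark 3.1.** (a) The case $J=0$ gives the first limit in (1). The relation between $\nu$ and $\mu$ is the one DK impose on functions of polynomial growth. We require slightly more local integrability than they do, but no condition on the initial summands.

(b) The case $J=1$ shows that, with no additional moments,
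$$\varepsilon_n^{-1}\Big[\frac1n\sum_{t=1}^n f(x_t/\beta_n)-\int f\varrho_n\Big]\overset d\to-W_1\int f\varrho^{(1)}.$$
The limit is normal under FR2 and mixed normal under FR1.

### 3.2. Kernel functionals

**Theorem 3.2.** *Suppose INN and FR hold, let $J$ be as in Theorem 3.1, and let $K$ and $K^2$ be integrable. For any non-random sequences $h_n>0$ and $x=x(n)\in\mathbb R$,*
$$
\begin{aligned}
\frac{\beta_n}{nh_n}\sum_{t=1}^nK\Big(\frac{x_t-x}{h_n}\Big)
&=\sum_{k=0}^J\frac{(-\varepsilon_n)^k}{k!}W_{k,n}\int K(u)\,\varrho_n^{(k)}\Big(\frac{x+h_nu}{\beta_n}\Big)du\\
&\quad+o_p(\varepsilon_n^J)+O_p\Big(\sqrt{\frac{\beta_n}{nh_n}}\Big).
\end{aligned}\tag{4}
$$

When $\ell$ is constant, the type II functionals can be centred at DK's limits.

**Corollary 3.1.** *Suppose INN holds with $\mu>2$, and FR2 holds with $s_n\equiv s$.*

*(i) For bounded Borel $f$,*
$$\sqrt{\log n}\,\Big[\frac1n\sum_{t=1}^n f(x_t/\beta_n)-\int f\varphi_1\Big]\overset d\to N\Big[0,\,2\Big(\int uf(u)\varphi_1(u)\,du\Big)^2\Big].$$

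*(ii) Let $K$ be as in Theorem 3.2, with $\int K=1$ and $\int u^2|K(u)|\,du<\infty$. If $h_n\to0$ and $nh_n/(\log n)^{5/2}\to\infty$, then for fixed $x$,*
$$\log n\,\Big[\frac{\beta_n}{nh_n}\sum_{t=1}^n K\Big(\frac{x_t-x}{h_n}\Big)-\varphi_1(0)\Big]\overset d\to-\frac{\varphi_1(0)}2\Big(W_2-\frac{2x}sW_1+\frac{x^2}{s^2}\Big).$$

**Remark 3.2.** (a) With $J=0$, $x$ fixed and DK's bandwidth condition $h_n/\beta_n+\beta_n/(nh_n)\to0$, (4) gives the second limit in (1).

(b) Under FR2, $W_2+1$ is a nonzero double Wiener integral. The limit in (ii) is therefore not Gaussian. It depends on neither the kernel nor the bandwidth.

### 3.3. Kernel functionals over the range of the data

**Assumption EXP.** INN and FR hold, $s_n\equiv1$, and $\mathbf Ee^{\lambda|\xi_1|}<\infty$ for every $\lambda$. The kernel $K$ is Lipschitz and vanishes outside $[-1,1]$, and $0<h_n\le1$.

Any model with constant $\ell$ can be rescaled so that $s_n\equiv1$, and then $\sigma_n^2\sim\log n$. Define
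$$
L_n(x)=\frac1{nh_n}\sum_{t=1}^nK\Big(\frac{y_t-x}{h_n}\Big),\qquad
\hat M_n(z)=\frac{n^{-1}\sum_{t=1}^ne^{zy_t}}{\int e^{zu}p_n(u)\,du}.
$$
Thus $L_n(x)$ is the kernel density estimate for the sample $\{x_t\}$, evaluated at $X_n+x$. Write $\theta_x=x/\sigma_n^2$. With $\partial$ denoting differentiation and $\theta_x$ held fixed, put
$$
d_{k,n}(x)=\int K(u)\,[(-\partial-\theta_x)^kp_n](x+h_nu)\,du,\qquad
\Delta_n(x)=\Big(\frac{\log n}{nh_np_n(x)}\Big)^{1/2}.
$$

**Theorem 3.3.** *Suppose EXP holds, and let $0<\bar\theta<\sqrt2$.*

*(i) $\hat M_n\overset d\to M$ for the topology of locally uniform convergence on a complex neighbourhood of $[-\bar\theta,\bar\theta]$.*

*(ii) For $|x|\le\bar\theta\sigma_n^2$, we have $|d_{k,n}(x)|\le C_k\sigma_n^{-k}p_n(x)$. For every $J\ge0$,*
$$
\sup_{x\in\mathcal X_n}\frac{\big|L_n(x)-\sum_{k=0}^J\hat M_n^{(k)}(\theta_x)\,d_{k,n}(x)/k!\big|}{p_n(x)\,[\sigma_n^{-J-1}+\Delta_n(x)]}=O_p(1), \tag{5}
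$$
*where $\mathcal X_n=\{x:|x|\le\bar\theta\sigma_n^2,\ \Delta_n(x)\le1\}$.*

To describe the leading term, let $\Gamma(\theta)=\prod_{k\ge0}\mathbf E\exp(\theta a_k\xi_1-\theta^2a_k^2/2)$.

**Corollary 3.2.** *Suppose EXP holds, $\int K=1$, $h_n\to0$ and $-\log h_n/\log n\to\alpha\in[0,1)$. Put $\theta_*=\sqrt{2(1-\alpha)}$.*

*(i) For $0<\bar\theta<\theta_*$,*
$$\frac{L_n(\theta\sigma_n^2)}{\varphi_{\sigma_n^2}(\theta\sigma_n^2)}\overset d\to\Gamma(\theta)M(\theta)\qquad\text{in }C[-\bar\theta,\bar\theta].$$

*(ii) For each $\theta$ with $|\theta|>\theta_*$, $\mathbf P\{L_n(\theta\sigma_n^2)=0\}\to1$.*

*(iii) $\max_{t\le n}x_t/\log n\overset p\to\sqrt2$ and $\min_{t\le n}x_t/\log n\overset p\to-\sqrt2$.*

**Remark 3.3.** (a) Every level of order $\beta_n$ has $\theta_x\to0$, and $\Gamma(0)=M(0)=1$. This is why neither factor appears in (1). The law of $M$ does not depend on the innovation distribution, which enters the limit only through $\Gamma$.

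(b) The condition $\Delta_n(x)\le1$ asks only that $nh_np_n(x)$, the nominal number of observations in the window, be at least $\log n$. We do not treat the boundary $|\theta|=\theta_*$.

## Appendix A. Proofs under polynomial moments

### A.1. Technical lemmas

Let $\mathcal F_t=\sigma(\xi_s:s\le t)$, $\mathbf E_t=\mathbf E(\cdot\mid\mathcal F_t)$ and $\chi_n=X_n/\beta_n$. Split $y_t=U_t^m+V_t^m$, where $U_t^m=\sum_{k<m}a_{t,k}\xi_{t-k}$. Define
$$
b_m^2=\sum_{k<m}a_k^2,\qquad T_m=\max_{t\le n}\mathrm{Var}(V_t^m),\qquad Q_{i,t}^m=\sum_{k\ge m}(a_{t,k}\xi_{t-k})^i.
$$
For an adapted sequence $Y$, put
$$A_m(Y)=\frac1n\sum_{t=1}^n\mathbf E_{t-m}Y_t .$$
The Hermite polynomials are given by $e^{zx-z^2v/2}=\sum_kH_k(x;v)z^k/k!$.

We freely use Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels, 1987, §1.5), and Rosenthal's inequality. We also use the dual Doob inequality (Garsia, 1973): for $p\ge1$ and nonnegative $Z_t$,
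$$\Big\|\sum_t\mathbf E_{t-m}Z_t\Big\|_p\le p\Big\|\sum_tZ_t\Big\|_p. \tag{A.1}$$
INN and FR are maintained throughout. The lemmas are proved in Appendix A.3.

**Lemma COEF.** *The following hold uniformly over $1\le t\le n$ and $0\le m\le n$, for each $\kappa>0$.*

*(i) $a_{t,k}=a_k$ for $k<t$, and $a_k\sim s_kk^{-1/2}$. Also $|a_{t,k}|\le Cs_k(k+1)^{-1/2}$ for all $k$, and $|a_{t,k}|\le Cs_nn^{1/2}/k$ for $k\ge2n$.*

*(ii) $|\sigma_t^2-\sigma_n^2|\le T_t$ and $T_m\le C_\kappa s_n^2[n/(m+1)]^\kappa$. If $s_n\equiv1$, then $T_m\le(1+\kappa)\log[n/(m+1)]+C_\kappa$ and $\sigma_t^2\le\sigma_n^2+C$.*

*(iii) $b_n$ is slowly varying and diverges, $s_n=o(b_n)$, and $\sigma_n\sim b_n$. Under FR1, $\beta_n^2\sim2b_n^2$, and under FR2, $\beta_n=\sigma_n$. In both cases $\mathrm{Var}(x_t)\le C\beta_n^2$.*

Write $\psi_\theta(\lambda)=\mathbf Ee^{(\theta+i\lambda)\xi_1}/\mathbf Ee^{\theta\xi_1}$ and $\Phi_{l,m}(\theta,\lambda)=\prod_{l\le k<m}|\psi_{\theta a_k}(\lambda a_k)|$.

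**Lemma CF.** *Take $\theta=0$, or under EXP let $\theta$ range over a bounded set. There is a $t_0$ such that, for $m\ge t_0$,*
$$\int\Phi_{0,t_0}\,d\lambda\le C,\qquad\Phi_{t_0,m}\le C\exp\{-c(\lambda^2\wedge1)b_m^2-c(|\lambda|\wedge m)\}. \tag{A.2}$$
*Consequently $U_t^m$ has a continuous density bounded by $C/b_m$, for $t_0\le m\le t$. Further, for $m\ge\sqrt n$ and fixed $k\ge0$ and $\eta>0$,*
$$
\int|\lambda|^k\Phi_{0,m}\,e^{-\lambda^2/2n^2}d\lambda\le Cb_m^{-k-1},\qquad
\int_{|\lambda|>\eta}|\lambda|^k\Phi_{0,m}\,e^{-\lambda^2/2n^2}d\lambda\le Ce^{-cb_m^2}. \tag{A.3}
$$

**Lemma AVG.** *Let $1<p\le2$, $1\le m\le n$ and $0\le l\le m$. Let $\mathcal I_m$ partition $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. For complex adapted $Y_t\in L^p$,*
$$\mathbf E|A_l(Y)-A_m(Y)|^p\le C\sum_{I\in\mathcal I_m}\mathbf E\Big(\frac1n\sum_{t\in I}|\mathbf E_{t-l}Y_t|\Big)^p.$$
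*If, for every $m$, the right side with $l=\lfloor m/2\rfloor$ is at most $C(m/n)^c$, then $\|A_0(Y)-A_m(Y)\|_p\le C(m/n)^{c/p}$.*

**Lemma CLT.** *(i) Put $t=\lceil nr\rceil$ and $m=\lceil n\delta\rceil$. Jointly over finitely many $(r,\delta)$,*
$$(\chi_n,V_t^m/s_n)\overset d\to(X^-,G_\delta(r)).$$
*Both $\mathrm{Var}(V_t^m)/s_n^2$ and $Q_{2,t}^m/s_n^2$ converge in probability to $\omega_\delta(r)$. Also $Q_{i,t}^m/s_n^i\overset p\to0$ for $i\ge3$, and $(\sigma_t^2-\sigma_n^2)/s_n^2\to w(r)$.*

*(ii) Suppose that measurable vector processes $Z_n$ on $(0,1]$ converge to a measurable process $Z$ in finite-dimensional distributions, and that $\sup_n\int_0^1\mathbf E|Z_n(r)|^2dr<\infty$. Then $\int_0^1Z_n\overset d\to\int_0^1Z$.*

**Lemma DER.** *Suppose a density $\pi$ satisfies $\int|u|^\mu\pi\le C$ and $\sup|\pi^{(k)}|\le C_k$ for every $k\ge0$. Then, for each $k$ and $\nu\in[0,\mu)$, $\int(1+|u|)^\nu|\pi^{(k)}|$ is bounded in terms of these constants alone.*

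### A.2. Proofs of Theorems 3.1 and 3.2 and Corollary 3.1

We use Proposition 2.1, whose proof in Appendix B does not depend on this subsection.

**Proof of Theorem 3.1(i).** Applying $\mathbf E_{t-m}$ to (2) deletes the factors with $j<m$. Newton's identities therefore give the formal identity
$$
\sum_k\mathbf E_{t-m}P_k(t)\frac{z^k}{k!}
=\exp\Big\{zV_t^m-\frac{z^2}2(Q_{2,t}^m-\sigma_t^2+\sigma_n^2)-\sum_{i\ge3}\frac{(-z)^i}iQ_{i,t}^m\Big\}. \tag{A.4}
$$
Distinct multilinear monomials in the innovations are orthogonal. Hence
$$\|\mathbf E_{t-l}P_k(t)\|_2\le C(T_l+T_t)^{k/2}. \tag{A.5}$$
Apply Lemma AVG with $p=2$, $Y=P_k/s_n^k$ and $l=\lfloor m/2\rfloor$. By Cauchy–Schwarz and Lemma COEF(ii), its right side is at most
$$C\,\frac mn\cdot\frac1{ns_n^{2k}}\sum_{t=1}^n(T_l+T_t)^k\le C(m/n)^{1/2}.$$
Thus
$$\|W_{k,n}-s_n^{-k}A_m(P_k)\|_2\le C(m/n)^{1/4}. \tag{A.6}$$

For $m=\lceil n\delta\rceil$, (A.4), (A.5) and Lemma CLT yield
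$$s_n^{-k}A_m(P_k)\overset d\to\int_0^1H_k\big(G_\delta(r);\omega_\delta(r)-w(r)\big)dr=M_\delta^{(k)}(0),$$
jointly in $k$ and with $\chi_n$. Now let $\delta\to0$, using (A.6) and Proposition 2.1. ∎

**Proof of Theorems 3.1(ii) and 3.2.** We drop the subscript $n$ from $\beta,\varepsilon,\chi$ and $h$. In the kernel case, put $f(u)=(\beta/h)K((\beta u-x)/h)$ and $\nu=0$. Then (4) is (3) with one extra remainder. In both cases,
$$|f(u)|\le f_1(u)+C(1+|u|)^\nu,\qquad f_1\ge0,\quad\int f_1\le C.$$

Take $m=\lceil n\varepsilon^D\rceil$, where the constant $D$ is so large that each of the finitely many positive powers of $m/n$ below is $o(\varepsilon^J)$. Since $\varepsilon$ is slowly varying, $m=n^{1-o(1)}$ and $n^{-c}=o(\varepsilon^J)$. By Lemma COEF,
$$\bar\tau:=T_m^{1/2}/\beta=O(\varepsilon^{1-\kappa})\quad\text{for every }\kappa>0, \tag{A.7}$$
and so $b_m\sim b_n$. Write $V_t=V_t^m$ and $Y_t=f(x_t/\beta)\mathbf 1\{t>m\}$.

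*Step 1: averaging out the recent innovations.* For fixed $t$, the law of $x_t$ is absolutely continuous and does not depend on $n$. The set $\{y:f_1(y/\beta)>R\beta\}$ has Lebesgue measure at most $C/R$. Hence $f(x_t/\beta)=O_p(\beta)$, and the terms with $t<t_0$ contribute $O_p(\beta/n)$ to the average.

For $t\ge t_0$, Lemma CF and Rosenthal's inequality give
$$\mathbf E|f(x_t/\beta)|\le C\beta/b_t\le C(n/t)^{1/2}.$$
The terms with $t_0\le t\le m$ thus contribute $O_p((m/n)^{1/2})$.

For fixed $f$, reduce $p>1$ so that $p\le2$ and $p\nu\le\mu$. Then $\mathbf E|Y_t|^p\le C$, and Lemma AVG gives
$$\mathbf E|A_0(Y)-A_m(Y)|^p\le C(m/n)^{p-1}.$$

In the kernel case, $\mathbf EY_t^2\le C\beta/h$. For $j\ge t_0$, conditioning on $\mathcal F_t$ gives $\mathbf E|Y_tY_{t+j}|\le C\beta/b_j$. For $j<t_0$ we use Cauchy–Schwarz. Lemma AVG now gives
$$\mathbf E|A_0(Y)-A_m(Y)|^2\le C\beta/(nh)+C(m/n)^{1/2}.$$
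It remains to show, in both cases, that $A_m(Y)$ equals the right side of (3).

*Step 2: smoothing.* Let $\pi$ and $\tilde\pi$ be the densities of $U_n^m/\beta$ and $(U_n^m+\zeta/n)/\beta$. Both have bounded absolute moments of order $\mu$. By Fourier inversion and Lemma CF,
$$\sup|\tilde\pi^{(k)}|\le C_k,\qquad\sup|\pi-\tilde\pi|\le C\beta(n^{-2}+e^{-cm})\le C/n.$$
Splitting the integral where $|u|$ equals a small power of $n$, we obtain $\int(1+|u|)^\nu|\pi-\tilde\pi|\le Cn^{-c}$.

Put $F(v)=\int f(u+v)\tilde\pi(u)\,du$. By Lemma DER, $F$ is smooth, and
$$|F^{(k)}(v)|\le C_k(1+|v|)^\nu. \tag{A.8}$$
For $t>m$, we have $\mathbf E_{t-m}Y_t=\int f(u+\chi+V_t/\beta)\pi(u)\,du$. Therefore
$$A_m(Y)=\frac1n\sum_{t>m}F(\chi+V_t/\beta)+O_p(n^{-c}). \tag{A.9}$$

*Step 3: Hermite expansion.* Choose an integer $N\ge J\vee1$ with $N+1\ge\nu$, taking $N=1$ if $\mu=2$. Let $\tau^2=\mathrm{Var}(V_n/\beta)\le\bar\tau^2$ and $F_k=\int F^{(k)}(\chi+u)\varphi_{\tau^2}(u)\,du$. We claim that, for all $v$,
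$$\Big|F(\chi+v)-\sum_{k=0}^N\frac{F_k}{k!}H_k(v;\tau^2)\Big|\le C(1+|\chi|)^\nu(|v|+\tau)^{N+1}. \tag{A.10}$$
The left side vanishes when $F$ is a polynomial of degree at most $N$. We may therefore replace $F(\chi+\cdot)$ by its Taylor remainder $R$ of order $N$ at zero. Apart from a factor $C(1+|\chi|)^\nu$, (A.8) gives
$$|R(v)|\le|v|^{N+1},\qquad|R^{(k)}(u)|\le|u|^{N+1-k}(1+|u|)^\nu.$$
The first bound uses $\nu\le N+1$ when $|v|>1$. Since $|H_k(v;\tau^2)|\le C(|v|+\tau)^k$, (A.10) follows.

*Step 4: the coefficients.* By the definition of $\varrho_n$,
$$(-1)^k\int f\varrho_n^{(k)}=\int F^{(k)}(\chi+u)\,\mathbf P\{V_n/\beta\in du\}.$$
By (A.8), the second-order Taylor remainder of $F^{(k)}$ at $v$, with increment $y$, is at most $C(1+|v|)^\nu(|y|^{\mu\wedge3}+|y|^\mu)$. Following Lindeberg, hold $\chi$ fixed and replace the innovations in $V_n/\beta$ one at a time by standard normal variables. The intermediate sums have bounded absolute moments of order $\mu$. Hence
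$$\Big|F_k-(-1)^k\int f\varrho_n^{(k)}\Big|\le C(1+|\chi|)^\nu\sum_{j\ge m}|a_{n,j}/\beta|^{\mu\wedge3}. \tag{A.11}$$
The sum is $O(n^{-c})$ if $\mu>2$. If $\mu=2$, it is at most $\bar\tau^2=o(\varepsilon)$.

*Step 5: the random terms.* We show that, for $k\le N$,
$$
\begin{gathered}
\frac1n\sum_{t>m}|V_t/\beta|^{N+1}=O_p(\bar\tau^{N+1}+n^{-c}),\\
\frac1n\sum_{t>m}|H_k(V_t;\beta^2\tau^2)-\mathbf E_{t-m}P_k(t)|=O_p(n^{-c}).
\end{gathered}\tag{A.12}
$$
If $\mu=2$, then $N=1$. The first bound follows by taking expectations, and the second sum is zero.

If $\mu>2$, fix $\gamma\in(1/\mu,1/2)$ and put $\bar\xi_s=\xi_s\mathbf 1\{|\xi_s|\le(n+|s|)^\gamma\}$. The probability that any $\bar\xi_s$ differs from $\xi_s$ is $O(n^{1-\gamma\mu})=o(1)$. For $j\ge m$, we have $n\vee j\le n+|t-j|\le3jn/m$. It follows that
$$|a_{t,j}\bar\xi_{t-j}|\le n^{-c},\qquad|\mathbf E\bar\xi_{t-j}|\le Cj^{-\gamma(\mu-1)},\qquad|\mathbf E\bar\xi_{t-j}^2-1|\le n^{-c}.$$
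Use bars for quantities built from $\bar\xi$. Since $\gamma(\mu-1)>1/2$, we have $|\mathbf E\bar V_t|\le n^{-c}$. Since $T_m\le n^{o(1)}$, Rosenthal's inequality gives, for fixed $q\ge2$ and $i\ge3$,
$$\|\bar V_t\|_q\le C(T_m^{1/2}+n^{-c}),\qquad\|\bar Q_{2,t}^m-\mathrm{Var}(V_t)\|_q+\|\bar Q_{i,t}^m\|_q\le Cn^{-c}.$$
The first bound in (A.12) follows.

For $t>m$, $\sigma_t^2-\sigma_n^2=\mathrm{Var}(V_t)-\beta^2\tau^2$. By (A.4), the difference in the second line of (A.12) is thus a fixed polynomial in $V_t$, $\beta^2\tau^2$, $Q_{2,t}^m-\mathrm{Var}(V_t)$ and $Q_{3,t}^m,\dots,Q_{k,t}^m$. Every monomial contains a factor $Q_{2,t}^m-\mathrm{Var}(V_t)$ or $Q_{i,t}^m$ with $i\ge3$. Hölder's inequality, applied to the barred variables, completes the proof of (A.12).

By (A.5), the terms with $t\le m$ contribute $O_p(s_n^k(m/n)^{1/2})$ to $A_m(P_k)$. Hence (A.6) and (A.12) give
$$\frac1n\sum_{t>m}H_k(V_t/\beta;\tau^2)=\varepsilon^kW_{k,n}+o_p(\varepsilon^J).$$
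Combine this with (A.7) and (A.9)–(A.12). The terms with $J<k\le N$ are $O_p(\varepsilon^k)$ by part (i), so (3) and (4) follow.

Finally, let $f$ be fixed. The densities of $(y_n+\zeta/n)/\beta$ satisfy the hypotheses of Lemma DER uniformly in $n$. By Lindeberg's theorem, the corresponding laws converge to $N[0,1/2]$ under FR1 and $N[0,1]$ under FR2. By Arzelà–Ascoli, every derivative of the densities converges locally uniformly. Lemma DER, with an exponent in $(\nu,\mu)$, controls the tails. The integrals of these derivatives against $f(\cdot+v)$ therefore converge locally uniformly in $v$. Taking $v=\chi_n$ proves the last assertion of Theorem 3.1. ∎

**Proof of Corollary 3.1.** Let $q=\mu\wedge3>2$. Here $\beta_n^2\sim s^2\log n$ and $\sum_j|a_{n,j}|^q\le C$. We have $|\psi(y)-e^{-y^2/2}|\le C|y|^q$, and $|\psi(y)|\le e^{-cy^2}$ on bounded sets. Comparing products factor by factor gives
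$$|\mathbf Ee^{i\lambda y_n/\beta_n}-e^{-\lambda^2/2}|\le C|\lambda/\beta_n|^qe^{-c\lambda^2},\qquad|\lambda|\le\beta_n.$$
With (A.3), Fourier inversion yields $\sup|\varrho_n^{(k)}-\varphi_1^{(k)}|=O(\beta_n^{-q})$ for every $k$.

Splitting at $|u|=\beta_n^{2/3}$ and using Chebyshev's inequality, we get $\int|\varrho_n-\varphi_1|=O(\beta_n^{-4/3})=o(\varepsilon_n)$. Part (i) follows from (3) with $J=1$.

For (ii), take $J=2$ in (4) and replace $\varrho_n$ by $\varphi_1$, at a cost of $o_p(\beta_n^{-2})$. Then substitute $y=(x+h_nu)/\beta_n$ in
$$
\begin{gathered}
\varphi_1(y)=\varphi_1(0)(1-y^2/2)+O(y^2\wedge|y|^3),\\
\varphi_1^{(1)}(y)=-\varphi_1(0)y+O(y^2),\qquad\varphi_1^{(2)}(y)=-\varphi_1(0)+O(|y|),
\end{gathered}
$$
and apply dominated convergence and Theorem 3.1(i). ∎

### A.3. Proofs of the technical lemmas

**Proof of Lemma COEF.** (i) Under FR1, $a_k=-\sum_{j>k}c_j$, which gives its asymptotic form. Moreover,
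$$a_{t,k}=a_k-a_{k-t}\mathbf 1\{k\ge t+n\}.$$
For $k\ge t+n$, this is at most $n\max_{j>k/2}|c_j|\le Cn\ell(k)k^{-3/2}$ in modulus. Both bounds follow.

Under FR2, split $a_k=\sum_ic_i\phi_{k-i}$ at $i=k/2$. The first part is asymptotic to $\phi_k\sum c_i$, by dominated convergence. The second is $o(k^{-1})\sum_{j\le k}|\phi_j|=o(\ell(k)k^{-1/2})$. The same split, with absolute values, gives the first bound for $a_{t,k}=\sum_{j\le(t-1)\wedge k}\phi_jc_{k-j}$. For $k\ge t$ we also have
$$|a_{t,k}|\le Cs_nn^{1/2}\max_{i>k-t}|c_i|, \tag{A.13}$$
which gives the second bound.

(ii) The first $t$ coefficients of $y_t$ and $y_n$ agree, so $|\sigma_t^2-\sigma_n^2|\le T_t$. The power bound on $T_m$ follows from (i) and Potter's bounds.

By (i), $\sum_{k\ge n}a_{t,k}^2\le Cs_n^2$. Under FR1, $a_{t,k}=a_k$ for all $k<n$. Under FR2 the coefficients do not depend on $n$, so taking $n=t$ gives $\sum_{k\ge t}a_{t,k}^2\le Cs_t^2$. Thus $T_m\le b_n^2-b_m^2+C$ when $s_n\equiv1$. Since $\sigma_n\ge b_n$, the remaining claims follow.

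(iii) The properties of $b_n$ follow from Proposition 1.5.9a of Bingham, Goldie and Teugels (1987). By (i), $\sigma_n^2=b_n^2+O(s_n^2)$ and $\sigma_t^2\le Cb_n^2$. Under FR1, $\mathrm{Var}(X_n)=b_n^2$, and
$$|\mathrm{Cov}(X_n,y_n)|\le\sum_{k<n}|a_ka_{n+k}|=O(s_n^2).$$
The claims about $\beta_n$ follow. ∎

**Proof of Lemma CF.** For bounded $\theta$, the law with characteristic function $\psi_\theta$ dominates a fixed multiple of the law of $\xi_1$ conditioned on a bounded interval. The latter law is absolutely continuous with positive variance. Therefore
$$|\psi_\theta(\lambda)|\le e^{-c(\lambda^2\wedge1)}.$$

The sum of $\vartheta$ innovations has a bounded density. Its exponential tilts are consequently bounded in $L^2(\mathbb R)$, and Plancherel's theorem gives $\int|\psi_\theta|^{2\vartheta}\le C$. Choose $t_0$ so that at least $2\vartheta$ of $a_0,\dots,a_{t_0-1}$ are nonzero. Hölder's inequality gives the first part of (A.2).

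The $a_k$ are bounded, and $|a_k|\ge1/k$ eventually. So $\sum_{k<m}(\lambda^2a_k^2\wedge1)$ is at least $c(\lambda^2\wedge1)b_m^2$, and also at least $(|\lambda|\wedge m)-C$. This proves the second part.

The density bound follows by Fourier inversion. For (A.3), note that $|\lambda|^k\exp\{-c(|\lambda|\wedge m)-\lambda^2/2n^2\}$ is uniformly bounded when $m\ge\sqrt n$. ∎

**Proof of Lemma AVG.** Replacing $Y_t$ by $\mathbf E_{t-l}Y_t$, we may take $l=0$. Let $D_j$ be the sum of $Y_t-\mathbf E_{t-m}Y_t$ over the $j$th block. It is $\mathcal F_{jm}$-measurable, and $\mathbf E_{(j-2)m}D_j=0$. Thus the even and the odd $D_j$ each form a martingale difference sequence.

For real martingale differences, $\mathbf E|\sum D_j|^p\le2\sum\mathbf E|D_j|^p$ (von Bahr and Esseen, 1965). Apply this to the real and imaginary parts of both sequences, and bound $\|D_j\|_p$ using (A.1). For the last assertion, telescope along $m,\lfloor m/2\rfloor,\dots,1,0$. ∎

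**Proof of Lemma CLT.** (i) Consider the function
$$u\mapsto n^{1/2}s_n^{-1}a_{t,t-\lceil nu\rceil}\mathbf 1\{t-\lceil nu\rceil\ge m\}.$$
By Lemma COEF(i), it is bounded by $C_\delta/(1+|u|)$. By the formulas in the proof of that lemma, it converges almost everywhere to $g(r,u)\mathbf 1\{u<r-\delta\}$. For $u<0$ under FR2, this uses (A.13) and $jc_j\to0$. The convergence therefore holds in $L^2(\mathbb R)$, so the covariances converge.

The covariance of $V_t^m/s_n$ with $\chi_n$ is $O(n^{-1/2}\beta_n^{-1}\sum_{k<n}|a_k|)=O(\varepsilon_n)$. All normalised coefficients tend to zero uniformly. Lindeberg's theorem gives the joint limit, and the Lindeberg condition gives $\sup_{k\ge m}|a_{t,k}\xi_{t-k}|/s_n\overset p\to0$. The weak law for weighted sums of the $\xi_s^2$ handles $Q_{2,t}^m$, and these last two facts handle $Q_{i,t}^m$ for $i\ge3$. Finally, $\sigma_t^2-\sigma_n^2=\mathrm{Var}(V_t^m)-\mathrm{Var}(V_n^m)$ when $\delta\le r$.

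(ii) Replace each integral by the average over $N$ independent uniform points. The mean square error is at most $C/N$, uniformly in $n$. By Fatou's lemma, the same holds for $Z$. For fixed $N$ the averages converge in distribution. Now let $N\to\infty$. ∎

**Proof of Lemma DER.** Let $\Pi_j=\int_j^{j+1}\pi$ and $N>k$. Apply Taylor's formula on subintervals of length $h\le1$, together with the equivalence of norms on polynomials of degree less than $N$. This gives
$$\sup_{[j,j+1]}|\pi^{(k)}|\le C(h^{-k-1}\Pi_j+h^{N-k}).$$
Take $h=\Pi_j^{1/(N+1)}$, or let $h\to0$ if $\Pi_j=0$. The bound becomes $C\Pi_j^{1-\kappa}$, with $\kappa=(k+1)/(N+1)$. By Hölder's inequality,
$$\sum_j(1+|j|)^\nu\Pi_j^{1-\kappa}\le\Big(\sum_j(1+|j|)^\mu\Pi_j\Big)^{1-\kappa}\Big(\sum_j(1+|j|)^{\mu-(\mu-\nu)/\kappa}\Big)^\kappa.$$
The right side is bounded once $N$ is large. ∎

## Appendix B. Proofs under exponential moments

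### B.1. Technical lemma

Assume EXP, and write $z=\theta+i\lambda$. Let $\Lambda_t(z)=\log\mathbf Ee^{zy_t}$ and $\Lambda(z)=\Lambda_n(z)+z^2/2n^2$. We write $e^{\Lambda(z)}$ for the Laplace transform of $p_n$ on the whole complex plane.

In a complex neighbourhood of any compact real interval, $\log\mathbf Ee^{z\xi_1}=z^2/2+O(|z|^3)$. So if $S=\sum d_j\xi_j$ has uniformly bounded coefficients, then
$$\log\mathbf Ee^{zS}=\tfrac12z^2\mathrm{Var}(S)+O\Big(\sum|d_j|^3\Big) \tag{B.1}$$
for bounded $\theta$ and sufficiently small $|\lambda|$. By Lemma COEF(i), the error is $O(1)$ for every linear form used below.

Put $Z_t=e^{\theta y_t-\Lambda_t(\theta)}$. The following lemma is proved in Appendix B.3.

**Lemma BLK.** *For $0<\theta_1<\sqrt2$, there exist $p\in(1,2)$ and $c_1\in(0,1)$ with the following property. For $|\theta|\le\theta_1$, $1\le m\le n$, and every interval $I\subset\{1,\dots,n\}$ with at most $m$ elements,*
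$$\mathbf E\Big(\frac1n\sum_{t\in I}Z_t\Big)^p\le C(m/n)^{1+c_1}.$$

### B.2. Proofs of Proposition 2.1, Theorem 3.3 and Corollary 3.2

Fix $\theta_1\in(\bar\theta,\sqrt2)$. Let $\mathcal R=\{|\theta|<\theta_1,\ |\lambda|<\eta\}$, where $\eta$ is so small that (B.1) applies and $4p\eta^2\le c_1$. The supremum of an analytic function over a compact subset of $\mathcal R$ is at most a constant times its $L^1(\mathcal R)$ norm. Uniform pointwise bounds on first absolute moments therefore also bound such suprema.

**Proof of Proposition 2.1 and Theorem 3.3(i).** The law of $\{M_\delta\}$ depends only on the type of the process, so we may assume EXP in proving the proposition.

Put $Y_t=e^{zy_t-\Lambda(z)}$, so that $A_0(Y)=\hat M_n(z)$. Then
$$\mathbf E_{t-l}Y_t=\frac{e^{zV_t^l}}{\mathbf Ee^{zV_t^l}}\,e^{\Lambda_t(z)-\Lambda(z)}. \tag{B.2}$$
For $z\in\mathcal R$, (B.1) and Lemma COEF(ii) give
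$$|\mathbf E_{t-l}Y_t|\le Ce^{\lambda^2(T_l+T_t)/2}\,\mathbf E_{t-l}Z_t\le C\Big(\frac n{l+1}\cdot\frac nt\Big)^{\eta^2}\mathbf E_{t-l}Z_t. \tag{B.3}$$
Take $l=\lfloor m/2\rfloor$. By (A.1) and Lemma BLK,
$$\Big\|\frac1n\sum_{t\in I}|\mathbf E_{t-l}Y_t|\Big\|_p\le C(m/n)^{(1+c_1)/p-2\eta^2},\qquad I\in\mathcal I_m.$$
For the first block, this follows by splitting it into the ranges $2^j\le t<2^{j+1}$ and summing a geometric series. For the other blocks, it follows from $t>m$. Lemma AVG now yields
$$\sup_{z\in\mathcal R}\|\hat M_n(z)-A_m(Y)\|_p\le C(m/n)^c. \tag{B.4}$$
Also $\mathbf E|A_n(Y)|\le C$, by (B.3). Hence $\sup_{z\in\mathcal R}\mathbf E|\hat M_n(z)|\le C$, and $\{\hat M_n\}$ is tight by Montel's theorem.

Now take $m=\lceil n\delta\rceil$ and $t=\lceil nr\rceil$. Note that $e^{\Lambda_t(z)-\Lambda_n(z)}=\mathbf Ee^{zV_t^t}/\mathbf Ee^{zV_n^t}$. The error in (B.1) tends to zero for each of $V_t^m$, $V_t^t$ and $V_n^t$. By Lemma CLT(i), (B.2) with $l=m$ converges in finite-dimensional distributions to the integrand of $M_\delta(z)$. Its second moment is at most $C_\delta r^{-2\eta^2}$, which is integrable. Lemma CLT(ii) thus gives
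$$A_m(Y)\overset d\to M_\delta(z),$$
jointly over finitely many $(\delta,z)$.

By (B.4) and Fatou's lemma, $\mathbf E|M_\delta(z)-M_{\delta'}(z)|\le C(\delta\vee\delta')^c$ on $\mathcal R$. So $M_\delta$ converges locally uniformly to an analytic $M$, in mean and, along $\delta=2^{-j}$, almost surely. A further application of (B.4) identifies $M$ as the limit of $\hat M_n$. Letting $\theta_1\uparrow\sqrt2$ gives the neighbourhood in Proposition 2.1.

For positivity, expand the white noise $dB$ in an orthonormal basis $\{e_i\}$ of bounded, compactly supported functions. For each $i$, $\sup_r\int_{-\infty}^r|g(r,u)e_i(u)|\,du<\infty$. Deleting finitely many coordinates therefore changes $G_\delta(r)$ by an amount that is bounded uniformly in $\delta$ and $r$. For a compact interval $\Theta\subset(-\sqrt2,\sqrt2)$, the event $\{\min_\Theta M>0\}$ is consequently a tail event, up to a null set.

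Since $\mathbf EM(\theta)=\int_0^1e^{\theta^2w(r)/2}dr>0$, each $\theta$ has a neighbourhood $\Theta$ for which this event has positive probability. By Kolmogorov's zero–one law, that probability is one. A countable cover completes the proof. ∎

**Proof of Theorem 3.3(ii).** Write $\sigma=\sigma_n$, $h=h_n$ and $K_h=h^{-1}K(\cdot/h)$. Let $\bar L$ be $n^{-1}$ times the sum, over $t_0<t\le n$, of the conditional densities of $y_t$ given $\mathcal F_{t-t_0}$. Its Laplace transform is the entire function
$$\mathcal L(z)=\mathbf Ee^{zU_n^{t_0}}\cdot\frac1n\sum_{t>t_0}e^{zV_t^{t_0}}.$$
By Lemma CF, for all real $\theta$ and $u$,
$$\bar L(u)=\frac1{2\pi}\int e^{-zu}\mathcal L(z)\,d\lambda,\qquad(-\partial-\theta)^kp_n(u)=\frac1{2\pi}\int(i\lambda)^ke^{\Lambda(z)-zu}\,d\lambda. \tag{B.5}$$
Moreover, $|e^{\Lambda(z)}|\le e^{\Lambda(\theta)}\Phi_{0,n}(\theta,\lambda)e^{-\lambda^2/2n^2}$, so (A.3) applies to the second integral.

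*Step 1: high frequencies.* Let $|\theta|\le\theta_1$, $|\lambda|\ge\eta/4$ and $m=\lceil\sqrt n\rceil$. Put
$$Y_t'=\exp\{zV_t^{t_0}-\Lambda(\theta)\}\mathbf 1\{t>t_0\}.$$
By (B.1) and Lemma COEF(ii), $|Y_t'|\le C\mathbf E_{t-t_0}Z_t$. Lemmas AVG and BLK, with (A.1), give $\|A_0(Y')-A_m(Y')\|_p\le Cn^{-c}$.

For $t>m$, independence and (A.2) give $\mathbf E|\mathbf E_{t-m}Y_t'|\le C\Phi_{t_0,m}\le Cn^{-c}$, since $b_m^2\sim\frac12\log n$. The terms with $t\le m$ contribute at most $Cm/n$ to $\mathbf E|A_m(Y')|$. Consequently,
$$e^{-\Lambda(\theta)}\mathbf E|\mathcal L(z)|\le Cn^{-c}\,\Phi_{0,t_0}(\theta,\lambda).$$

Next, bound $|\mathcal L(z)|$ by its average over the disc of radius $1/\log n$ about $z$. By (B.1), $\Lambda(\theta)$ changes by $O(1)$ across such a disc. Thus
$$
\begin{aligned}
\sup_{|\theta|\le\bar\theta}e^{-\Lambda(\theta)}\int_{|\lambda|>\eta/2}|\mathcal L(z)|\,d\lambda
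&\le C\log n\int_{-\theta_1}^{\theta_1}\int_{|\lambda|>\eta/4}e^{-\Lambda(\theta)}|\mathcal L(z)|\,d\lambda\,d\theta\\
&=O_p(n^{-c}).
\end{aligned}\tag{B.6}
$$

*Step 2: low frequencies.* Use (B.4) with $m=t_0$, and (B.3) for the first $t_0$ terms. This gives $\mathbf E|e^{-\Lambda(z)}\mathcal L(z)-\hat M_n(z)|\le Cn^{-c}$ on $\mathcal R$. The derivatives of $\hat M_n$ are $O_p(1)$ uniformly on compact subsets of $\mathcal R$. So, uniformly over $|\theta|\le\bar\theta$ and $|\lambda|\le\eta/2$,
$$e^{-\Lambda(z)}\mathcal L(z)=\sum_{k=0}^J\hat M_n^{(k)}(\theta)\frac{(i\lambda)^k}{k!}+O_p(1)|\lambda|^{J+1}+O_p(n^{-c}).$$
Insert this in (B.5), and use (A.3) and (B.6). We obtain
$$\sup_{|\theta|\le\bar\theta,\ u\in\mathbb R}e^{\theta u-\Lambda(\theta)}\Big|\bar L(u)-\sum_{k=0}^J\frac{\hat M_n^{(k)}(\theta)}{k!}(-\partial-\theta)^kp_n(u)\Big|=O_p(\sigma^{-J-2}). \tag{B.7}$$
By (A.3) and (B.5), we also have
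$$e^{\theta u-\Lambda(\theta)}|(-\partial-\theta)^kp_n(u)|\le C\sigma^{-k-1}. \tag{B.8}$$

*Step 3: the size of $p_n$.* By (B.1), $R_n(z)=\Lambda(z)-\sigma^2z^2/2$ is analytic and uniformly bounded on $\mathcal R$. It is therefore uniformly Lipschitz on compact subsets. For $\theta=\theta_x$ and $|\lambda|\le\eta/2$, this gives
$$\Lambda(z)-zx=\Lambda(\theta)-\theta x-\sigma^2\lambda^2/2+O(|\lambda|).$$
By (B.5) and (A.3), uniformly over $|x|\le\bar\theta\sigma^2$,
$$p_n(x)=\frac{e^{\Lambda(\theta_x)-\theta_xx}}{\sqrt{2\pi}\,\sigma}[1+O(\sigma^{-1})]=\varphi_{\sigma^2}(x)\,e^{R_n(\theta_x)}[1+O(\sigma^{-1})]. \tag{B.9}$$

Now take $\theta=\theta_x$ and $|u-x|\le1$ in (B.7) and (B.8). This proves the bound on $d_{k,n}$. It also proves (5) with $L_n(x)$ replaced by $\int K_h(u-x)\bar L(u)\,du$. With $J=0$, it further shows that
$$S_n:=\sup_{|x|\le\bar\theta\sigma^2}\ \sup_{|u-x|\le1}\bar L(u)/p_n(x)=O_p(1).$$

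*Step 4: sampling error.* On $\mathcal X_n$, we have $p_n\Delta_n\ge p_n\Delta_n^2=\log n/(nh)$. The first $t_0$ terms of $L_n$ are therefore $O(p_n\Delta_n)$. It remains to bound
$$N(x)=\frac1n\sum_{t>t_0}[K_h(y_t-x)-\mathbf E_{t-t_0}K_h(y_t-x)].$$
Splitting the sum by the residue of $t$ modulo $t_0$ gives $t_0$ martingales. Each has increments bounded by $C/(nh)$, and predictable variation at most
$$\frac1n\int K_h^2(u-x)\bar L(u)\,du\le\frac{CS_np_n(x)}{nh}.$$

Freedman's (1975) inequality states that a martingale sum $S$ with increments bounded by $H$ and predictable variation $\langle S\rangle$ satisfies
$$\mathbf P\{|S|\ge y,\ \langle S\rangle\le v\}\le2\exp\{-y^2/[2(v+Hy)]\}.$$
For $x\in\mathcal X_n$ and positive constants $R$ and $R'$, it gives
$$\mathbf P\{|N(x)|>t_0R'p_n(x)\Delta_n(x),\ S_n\le R\}\le2t_0\exp\Big\{-\frac{cR'^2\log n}{R+R'}\Big\}. \tag{B.10}$$

If $\mathcal X_n$ is nonempty, then $h\ge1/n$, so $N$ has Lipschitz constant at most $Cn^2$. Choose an $n^{-3}$-net inside $\mathcal X_n$ with at most $n^4$ points. Moving to the nearest net point changes $N$ by at most $C/n\le Cp_n\Delta_n$. By (B.9), it changes $p_n\Delta_n$ by a bounded factor. Apply (B.10) on the net, taking first $R$ and then $R'$ large. This gives $\sup_{\mathcal X_n}|N|/(p_n\Delta_n)=O_p(1)$, and (5) follows. ∎

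**Proof of Corollary 3.2.** (i) By (B.9), $nh_np_n(x)\ge n^{1-\alpha-\bar\theta^2/2-o(1)}$ for $|x|\le\bar\theta\sigma_n^2$. Hence $\Delta_n\to0$ uniformly on this range. By (B.8) with $k=0,1$ and (B.9), $d_{0,n}(x)=p_n(x)[1+O(h_n)]$. Since $\sum_{k\ge n}(|a_k|^3+|a_{n,k}|^3)\to0$, (B.1) shows that $e^{R_n}\to\Gamma$ uniformly on $[-\bar\theta,\bar\theta]$. Now apply (B.9) and Theorem 3.3 with $J=0$.

(ii) For any fixed $\theta$, (B.1) and Lemma COEF(ii) give $\Lambda_t(\theta)\le\theta^2\sigma_n^2/2+C$. By inversion and (A.2), the density of $y_t$ at $u$ is at most $Ce^{\Lambda_t(\theta)-\theta u}$ for $t\ge t_0$. Therefore
$$\sum_{t=t_0}^n\mathbf P\{|y_t-\theta\sigma_n^2|\le h_n\}\le Cnh_ne^{-\theta^2\sigma_n^2/2}\to0$$
when $|\theta|>\theta_*$. Chebyshev's inequality handles the finitely many $t<t_0$.

(iii) The same bound on $\Lambda_t$ gives $\mathbf P\{\max_t|y_t|>\theta\sigma_n^2\}\le Cne^{-\theta^2\sigma_n^2/2}\to0$ for $\theta>\sqrt2$. For $|\theta|<\sqrt2$, apply (i) with $h_n=1/\log n$. Since $M(\theta)>0$, with probability tending to one some $y_t$ lies within distance one of $\theta\sigma_n^2$. Finally, $X_n=O_p(\sqrt{\log n})$. ∎

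### B.3. Proof of Lemma BLK

Choose $q,\kappa\in(0,1)$ so small that
$$\gamma:=\frac{\theta_1^2(1+\kappa)}{2(1-q)}<1,$$
and put $p=1+q$. For $t\in I$ and $1\le2^j\le m$, let $S_{t,j}$ be the sum of $Z_u$ over those $u\in I$ with $2^j\le|u-t|+1<2^{j+1}$. By subadditivity of $x\mapsto x^q$,
$$\mathbf E\Big(\sum_{t\in I}Z_t\Big)^p\le\sum_{t\in I}\sum_j\mathbf E[Z_tS_{t,j}^q].$$

Fix $t$ and $j$, and let $l=2^j-1$. Factor $Z_t=Z'Z''$ into independent variables of mean one, proportional to $e^{\theta U_t^l}$ and $e^{\theta V_t^l}$ respectively. Hölder's inequality gives
$$\mathbf E[Z_tS_{t,j}^q]=\mathbf E[(Z'S_{t,j})^q\,(Z')^{1-q}Z'']\le\big(\mathbf E[Z'S_{t,j}]\big)^q\,\big(\mathbf E[(Z'')^{1/(1-q)}]\big)^{1-q}.$$

By (B.1), $\mathbf E[Z'Z_u]\le C\exp\{\theta^2\mathrm{Cov}(U_t^l,y_u)\}$. If $u\le t-l$, this covariance is zero. If $u\ge t+l$, Lemma COEF(i) bounds its modulus by
$$C\sum_{k<l}(k+1)^{-1/2}(l+1)^{-1/2}\le C.$$
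Hence $\mathbf E[Z'S_{t,j}]\le C2^j$.

For the other factor, (B.1) and Lemma COEF(ii) give
$$\big(\mathbf E[(Z'')^{1/(1-q)}]\big)^{1-q}\le C\exp\Big\{\frac{q\theta^2T_l}{2(1-q)}\Big\}\le C(n/2^j)^{\gamma q}.$$
Summing over $j$ and $t$, we obtain
$$\mathbf E\Big(\sum_{t\in I}Z_t\Big)^p\le Cm^{1+(1-\gamma)q}n^{\gamma q}.$$
Division by $n^p$ proves the lemma, with $c_1=(1-\gamma)q$. ∎
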